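\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\bh}{\hat{\beta}}
\newcommand{\bu}{\beta_{\mathtt U}}
\newcommand{\bhu}{\hat{\beta}_{\mathtt U}}
\newcommand{\cp}{c_{\mathtt P}}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}

\begin{document}

\title{Global Convergence and Regions of Attraction for Coupled Behavioral and SIRI Epidemic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the susceptible-infected-recovered-infected (SIRI) epidemic coupled with the protection game of Satapathi, Dhar, Hota and Srivastava, with positive transmission rates and with infected individuals preferring protection. Those authors analyze a reduced hybrid system in which behavior adjusts instantly, and leave open its regions of attraction in the bistable regime. We prove that the epidemic state converges whenever behavior has finite regret, and we classify the limits. Every interior trajectory of the full replicator model converges to a single equilibrium, at every learning speed. In the bistable regime, we obtain the regions of attraction of the reduced system in closed form. For the replicator model, we show that a $C^1$ hypersurface separates the two outcomes in the interior of the state space, and we determine the outcome under fast learning for almost every initial epidemic state. This outcome can differ from that of the reduced system. For suitable parameters and fast learning, increasing the initial outbreak changes the outcome from extinction to endemicity, back to extinction, and again to endemicity.
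\end{abstract}

\section{Introduction}

Many infections can be contracted more than once, and the risk of a later infection need not equal that of the first. The susceptible-infected-recovered-infected (SIRI) model describes such diseases. \citet{pagliara2018} showed that it can be bistable when a first infection compromises immunity: an outbreak in a fully susceptible population dies out if it starts below an explicit threshold, and becomes endemic if it starts above. \citet{pagliara2019} extend the model to networks, and \citet{maitra2025} study its optimal control.

Individuals also react to an outbreak, and their choices change its course. \citet{satapathi2022} model this feedback by a population game in which protection is adopted according to the replicator dynamics. For the susceptible-infected-susceptible (SIS) epidemic, they classify the equilibria and their local stability. For the SIRI epidemic, they replace the six coupled equations by a planar hybrid system in which everyone plays a best response to the current prevalence. Their Proposition~4 treats this reduced system globally under strengthened immunity. Under compromised immunity, their Proposition~5 treats the endemic states only locally, and their Remark~5 poses the regions of attraction as an open problem.

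Subsequent work on protection games includes SIS epidemics on networks \citep{satapathi2024}, with two viruses \citep{catalano2026}, and with logit learning \citep{maitra2026}. Convergence cannot be taken for granted in such models, since payoffs with social influence can produce limit cycles \citep{frieswijk2022}. Behavior can also affect which outcome occurs. In other models, it can enlarge an endemic basin \citep{sanchez2026}, or let a larger reproduction number lead to extinction \citep{plank2026}. We are not aware of an earlier convergence theorem for the full SIRI replicator model, or of a solution to the problem above.

This paper provides both. First, in Section~\ref{sec:model}, we remove the timescale separation. We prove that the epidemic state converges under any behavior with finite regret, a class that contains both the replicator dynamics at every speed and the reduced system. Second, in Section~\ref{sec:basins}, we study the bistable regime. We solve the open problem for the reduced system in closed form. For the replicator model, we show that the boundary between the outcomes is a $C^1$ hypersurface in the interior of the state space, bound it by explicit curves, and determine the outcome under fast learning for almost every initial epidemic state. Finally, we show that the reduced system can predict the wrong outcome for all sufficiently fast learning speeds, and that the replicator model need not have a single threshold in the initial outbreak size. Section~\ref{sec:examples} gives examples.

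Several ingredients are known. Finite regret of the replicator dynamics and its link to passivity appear in \citet{kwon2017}, \citet{cheung2021} and \citet{abdelraouf2025}. Combining a logarithmic epidemic Lyapunov function with a passivity property of the learning rule follows the approach of \citet{martins2023}. The separatrix without protection is due to \citet{pagliara2018}. The lag behind our last results is the classical entry--exit effect of slow-fast systems, which \citet{dellamarca2023} study in vaccination games.

\section{Coupled SIRI Epidemic and Evolutionary Behavioral Model}\label{sec:model}

We use the model of \citet[Section~3.2]{satapathi2022}. The susceptible, infected and recovered proportions are $s$, $y$ and $r=1-s-y$. The unprotected fractions of these classes are $z=(z_S,z_I,z_R)$. A protected infected individual causes first infections at rate $\beta>0$ and reinfections at rate $\bh>0$. For an unprotected one, the rates are $\bu\ge\beta$ and $\bhu\ge\bh$. Protection multiplies a healthy individual's risk by $\alpha\in(0,1)$, and the recovery rate is $\gamma>0$. With
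\[
b=\beta+(\bu-\beta)z_I,\qquad \hat b=\bh+(\bhu-\bh)z_I,\qquad a_j=\alpha+(1-\alpha)z_j\quad(j=S,R),
\]
the epidemic obeys
\begin{equation}\label{eq:epi}
\dot s=-b a_S s y,\qquad \dot y=(b a_S s+\hat b a_R r-\gamma)y,\qquad \dot r=(\gamma-\hat b a_R r)y .
\end{equation}
Let $\cp>0$ be the cost of protection and $L>0$ the loss from infection. Infected individuals gain $\delta>0$ by adopting protection. The payoff advantages of remaining unprotected are
\[
\Delta_S=\cp-L(1-\alpha)b y,\qquad \Delta_I=-\delta,\qquad \Delta_R=\cp-L(1-\alpha)\hat b y .
\]
When $z_I=0$, the quantities $\Delta_S$ and $\Delta_R$ vanish at the prevalence levels
\[
y_S:=\frac{\cp}{L(1-\alpha)\beta},\qquad y_R:=\frac{\cp}{L(1-\alpha)\bh}.
\]

\subsection{Learning Dynamics and Finite Regret}

A \emph{trajectory} is a measurable function $z:[0,\infty)\to[0,1]^3$ together with a solution of \eqref{eq:epi} whose initial values satisfy $s_0\ge0$, $y_0>0$ and $s_0+y_0\le1$. Along a trajectory, $s,r\ge0$ and $y>0$. Moreover, $s$ is nonincreasing, and we denote its limit by $s_\infty$. Two kinds of trajectory are of main interest.

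A \emph{replicator trajectory} with timescale parameter $\epsilon>0$ satisfies
\begin{equation}\label{eq:rep}
\epsilon\dot z_j=z_j(1-z_j)\Delta_j\quad(j=S,I,R),\qquad z(0)\in(0,1)\times[0,1)\times(0,1).
\end{equation}
A \emph{best response trajectory} has, for almost every $t$, $z_j=1$ if $\Delta_j>0$ and $z_j=0$ if $\Delta_j<0$. These trajectories give the Filippov solutions of the reduced system of \citet{satapathi2022}.

A trajectory has \emph{finite regret} if there is $B<\infty$ such that
\begin{equation}\label{eq:regret}
\int_0^T(\zeta-z_j)\Delta_j\,dt\le B\qquad\text{for all }T\ge0,\ \zeta\in[0,1],\ j\in\{S,I,R\}.
\end{equation}
Taking $j=I$ and $\zeta=0$ shows that $Z:=\int_0^\infty z_I\,dt$ is then finite.

\begin{lemma}[Finite Regret]\label{lem:regret}
Replicator trajectories and best response trajectories have finite regret. For the former, $Z=-(\epsilon/\delta)\log(1-z_I(0))$.
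\end{lemma}
\begin{proof}
For a best response, the integrand in \eqref{eq:regret} is nonpositive. In general it is affine in $\zeta$, so it suffices to consider $\zeta\in\{0,1\}$. Under \eqref{eq:rep}, we have $-z_j\Delta_j=\epsilon\frac{d}{dt}\log(1-z_j)$ for all $j$, and $(1-z_j)\Delta_j=\epsilon\frac{d}{dt}\log z_j$ for $j=S,R$. Both logarithms are nonpositive and initially finite. Also, $(1-z_I)\Delta_I\le0$. The formula for $Z$ follows from the first identity, since $z_I\to0$.
\end{proof}

\subsection{Global Convergence without Timescale Separation}

Let $\lambda(s):=\beta s+\bh(1-s)-\gamma$, the growth rate of a small outbreak when $z=(1,0,1)$. If $\gamma<\bh$, define $y^*\in(0,1)$ and $z^*\in[0,1]$ by
\begin{equation}\label{eq:star}
y^*:=\max\Big\{1-\frac{\gamma}{\alpha\bh},\ \min\Big\{y_R,\,1-\frac{\gamma}{\bh}\Big\}\Big\},\qquad
\big(\alpha+(1-\alpha)z^*\big)\bh(1-y^*)=\gamma .
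\end{equation}
If $\beta<\gamma<\bh$, let $M:=(\bh-\gamma)/(\bh-\beta)\in(0,1)$, which is the zero of $\lambda$. We say that a trajectory \emph{dies out} if $y\to0$, and that it \emph{becomes endemic} if $\gamma<\bh$ and $(s,y)\to(0,y^*)$.

\begin{theorem}[Global Convergence]\label{thm:main}
Every trajectory with finite regret either becomes endemic, or dies out with $\lambda(s_\infty)\le0$. More precisely:
\begin{enumerate}
\item if $\gamma\ge\bh$, it dies out;
\item if $\gamma<\bh$ and $\gamma\le\beta$, it becomes endemic;
\item if $\beta<\gamma<\bh$, it dies out if $s(t)>M$ for all $t$, and becomes endemic otherwise.
\end{enumerate}
\end{theorem}

For the replicator dynamics, behavior converges as well.

\begin{proposition}[Limits of the Replicator Model]\label{prop:rep}
For every $\epsilon>0$, every replicator trajectory converges to a single equilibrium of \eqref{eq:epi}--\eqref{eq:rep}.
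\begin{enumerate}
\item If it dies out, then $z\to(1,0,1)$.
\item If it becomes endemic, then $z_I\to0$ and $z_R\to z^*$. In addition, $z_S\to1$ if $y^*<y_S$, and $z_S\to0$ if $y^*>y_S$.
\item The endemic limit is locally exponentially stable if $y^*\ne y_S$ and $y_R\notin\{1-\gamma/\bh,\,1-\gamma/(\alpha\bh)\}$.
\end{enumerate}
\end{proposition}

Both proofs are given in Appendix~\ref{app:model}.

\begin{remark}
Theorem~\ref{thm:main} covers strengthened and compromised immunity, including all borderline parameter values. Applied to best response trajectories, it upgrades the local statements in Proposition~5 of \citet{satapathi2022} to global convergence. Their SIS model is the invariant face $s=0$, so it is included as a special case. We make no claim for rules that need not have finite regret, such as the logit and Smith dynamics \citep{abdelraouf2025}.
\end{remark}

\section{Regions of Attraction under Compromised Immunity}\label{sec:basins}

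Throughout this section we assume the bistable regime $\beta<\gamma<\bh$. Set $k:=\bh/\beta>1$, so that $y_S=ky_R$. By Theorem~\ref{thm:main}, a trajectory with finite regret and $s_0\le M$ becomes endemic. It remains to consider initial states in
\[
\T:=\{(s,y): s>M,\ y>0,\ s+y\le1\}.
\]
For $a\in\{\alpha,1\}$, define
\begin{equation}\label{eq:psia}
\psi_a(s):=\Big(\frac{\gamma}{a\bh}-1+M\Big)\Big[\Big(\frac sM\Big)^k-1\Big]-(s-M),\qquad
H_a(s,y):=\frac{y-\psi_a(s)}{s^k}.
\end{equation}
The first bracket equals $M/k$ when $a=1$, and is larger when $a=\alpha$. Hence both functions $\psi_a$ vanish at $M$ and are strictly convex and strictly increasing on $[M,1]$, and $\psi_1'(M)=0$. The graph of $\psi_1$ is the separatrix of the model without protection. It meets the line $r=0$ at the threshold of \citet{pagliara2018},
\[
y_c:=1-M(\beta M/\gamma)^{-1/k}.
\]
The proofs for this section are given in Appendix~\ref{app:basins}.

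\subsection{Regions of Attraction at an Arbitrary Learning Speed}

We begin with the initial epidemic states whose outcome can be read off from \eqref{eq:psia}. Let $C_0:=M^{-k}[\gamma(\bu/\beta-1)+\bhu-\bh]$.

\begin{proposition}[Explicit Bounds]\label{prop:bounds}
For $(s_0,y_0)\in\T$, the following statements hold.
\begin{enumerate}
\item A trajectory with finite regret and $y_0\le\psi_1(s_0)-C_0Z$ dies out. If the inequality is strict, then $s_\infty>M$.
\item A trajectory with finite regret and $y_0>\psi_\alpha(s_0)$ becomes endemic.
\item If $\psi_1(s_0)<y_0<\psi_\alpha(s_0)$, then for every $\epsilon>0$, both outcomes occur among replicator trajectories with $z_I(0)=0$, depending on $z_S(0)$ and $z_R(0)$.
\end{enumerate}
\end{proposition}

Thus both curves are sharp when $z_I(0)=0$. To describe the boundary between the outcomes, let $\X$ be the set of initial states $(s_0,y_0,z(0))$ of replicator trajectories. By Theorem~\ref{thm:main}, it is the disjoint union of
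\[
\X_{\rm end}:=\{s_\infty=0\},\qquad \Sigma:=\{s_\infty=M\},\qquad \X_{\rm free}:=\{s_\infty>M\}.
\]
Trajectories from $\X_{\rm end}$ become endemic, and all others die out. The set $\Sigma$ consists of the states that converge to the nonhyperbolic equilibrium $(s,y,z)=(M,0,(1,0,1))$.

\begin{proposition}[Boundary between the Outcomes]\label{prop:surface}
For every $\epsilon>0$, the sets $\X_{\rm end}$ and $\X_{\rm free}$ are open in $\X$. Within the interior of $\X$, the set $\Sigma$ is a nonempty embedded $C^1$ hypersurface, and it is the boundary of each of these two sets.
\end{proposition}

\subsection{Regions of Attraction of the Reduced System}

We now define a continuous function $\psi$ on $[M,1]$ made of at most three arcs. Set
\[
(\eta_i,\mu_i,\hat\mu_i)=(0,\beta,\bh),\quad (y_R,\beta,\alpha\bh),\quad (y_S,\alpha\beta,\alpha\bh)\qquad\text{for } i=0,1,2,
\]
and $\sigma_0=M$. The $i$th arc starts at $(\sigma_i,\eta_i)$ and is given by
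\begin{equation}\label{eq:psi}
\psi(s)=1-s-\frac{\gamma}{\hat\mu_i}+\Big(\frac{\gamma}{\hat\mu_i}-1+\sigma_i+\eta_i\Big)\Big(\frac{s}{\sigma_i}\Big)^{\hat\mu_i/\mu_i}.
\end{equation}
For $i<2$, it ends at the point $\sigma_{i+1}$ where it reaches the height $\eta_{i+1}$. The construction stops at $s=1$. The first arc is part of the graph of $\psi_1$. The next result answers the question in Remark~5 of \citet{satapathi2022}.

\begin{theorem}[Regions of Attraction under Best Response]\label{thm:br}
A best response trajectory dies out if $s_0>M$ and $y_0\le\psi(s_0)$. Otherwise it becomes endemic.
\end{theorem}

\subsection{Regions of Attraction under Fast Replicator Dynamics}

The replicator dynamics responds to accumulated payoffs. As $\epsilon\to0$, individuals therefore react to the running mean
\[
\bar y(t):=\frac1t\int_0^t y(u)\,du,\qquad \bar y(0):=y_0,
\]
rather than to $y(t)$. For $(s_0,y_0)\in\T$, define the \emph{averaging trajectory} by $z_I=0$ and, for $j=S,R$,
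\begin{equation}\label{eq:avg}
z_j(t)=0\ \text{ if }\bar y(t)>y_j,\qquad z_j(t)=1\ \text{ if }\bar y(t)<y_j .
\end{equation}
We follow it up to the first time $\theta\le\infty$ at which $s=M$.

On $[0,\theta)$, both $y$ and $\bar y$ decrease strictly, by \eqref{eq:decay} below. Hence \eqref{eq:avg} determines a unique solution. Class $j$ is protected until the time
\[
t_j:=\inf\{t\in(0,\theta):\bar y(t)\le y_j\},\qquad\text{with }\inf\emptyset:=\theta,
\]
and is unprotected afterwards. We have $t_S\le t_R<\infty$, because $\theta=\infty$ forces $\int_0^\infty y\,dt<\infty$. Define
\[
J(s_0,y_0):=H_1\big(s(t_R),y(t_R)\big).
\]
In each phase the orbit is an arc of the form \eqref{eq:psi}, so $J$ can be computed by quadratures.

\begin{theorem}[Outcome under Fast Learning]\label{thm:fast}
Fix $z(0)$ as in \eqref{eq:rep}. For $(s_0,y_0)\in\T$, the following statements hold.
\begin{enumerate}
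\item If $J(s_0,y_0)<0$, the replicator trajectory dies out for all sufficiently small $\epsilon$. If $J(s_0,y_0)>0$, it becomes endemic for all sufficiently small $\epsilon$.
\item $J$ is continuous on $\T$, and its zero set has Lebesgue measure zero.
\item If $y_0\le y_R$, then $J$ has the sign of $y_0-\psi(s_0)$. If $y_R<y_0\le\psi(s_0)$, then $J<0$.
\item If $y_R<y_c$, then $J<0$ on a nonempty open set of initial states from which every best response trajectory becomes endemic.
\end{enumerate}
\end{theorem}

Statement 4 shows that the reduced system can be wrong on an open set when $y_R<y_c$. When $y_R>y_c$, Theorem~\ref{thm:br} predicts the single threshold $y_c$ for outbreaks with $r(0)=0$. This prediction can fail too.

\begin{proposition}[Absence of a Single Threshold]\label{prop:reentry}
Let $y_R>y_c$ and $s_0=1-y_0$, and fix $z(0)$ as in \eqref{eq:rep}. For each of the following values of $y_0$ and all sufficiently small $\epsilon$, the replicator trajectory
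\begin{enumerate}
\item dies out if $y_0<y_c$;
\item becomes endemic if $y_c<y_0\le y_R$;
\item dies out if $y_0<(1-\alpha)(1-M)$ and there is $T>0$ with
\begin{equation}\label{eq:test}
y_0(1-e^{-\gamma T})>\gamma y_ST,\qquad y_0e^{-(1-\alpha)\gamma T}<\psi_1\Big(1-\frac{y_0}{1-\alpha}\Big);
\end{equation}
\item becomes endemic if $y_0\ge1-M$.
\end{enumerate}
Moreover, fix any $\alpha\in(0,1)$ and $0<\beta<\bh$. If $\gamma>\beta$ is sufficiently close to $\beta$ and $y_c<y_R\le2y_c$, then $y_0=(1-\alpha)(1-M)/2$ satisfies the condition in statement 3. For this choice, $y_0/y_c\to\infty$ as $\gamma\downarrow\beta$.
\end{proposition}

\begin{remark}
The first inequality in \eqref{eq:test} implies $y_0>y_S$, so the four ranges occur in increasing order. When the third is nonempty and $\epsilon$ is small, the segment $r(0)=0$ meets $\Sigma$ at least three times. The reason is that a large outbreak keeps $\bar y$ above $y_S$ long after $y$ has fallen. Protection then lasts until almost no infection is left, while a moderate outbreak passes the point $s=M$ without triggering protection in time.
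\end{remark}

\section{Numerical Examples}\label{sec:examples}

The following values come from the formulas above and involve no simulation.

Let $\gamma=1$, $\beta=0.9$, $\bh=1.1$ and $\alpha=0.1$, and choose $\cp/L$ so that $y_R=0.045$. Then $y_S=0.055$, $M=1/2$ and $y_c\approx0.0390$. Condition \eqref{eq:test} holds for $y_0=0.3$ and $T=5$, since
\[
0.3(1-e^{-5})>0.297>0.275,\qquad 0.3e^{-4.5}<0.0034<0.0057<\psi_1(2/3).
\]
Theorem~\ref{thm:br} and Proposition~\ref{prop:reentry} give the following outcomes for $r(0)=0$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Initial infected proportion & $0.03$ & $0.04$ & $0.30$ & $0.50$\\ \hline
Reduced system & dies out & endemic & endemic & endemic\\ \hline
Replicator model, all small $\epsilon$ & dies out & endemic & dies out & endemic\\ \hline
\end{tabular}
\end{center}

The bistable simulation in \citet[Section~4.2]{satapathi2022} uses $\beta=0.12$, $\bh=0.25$, $\gamma=0.14$, $y_R=0.16$ and $r(0)=0.01$. Here $\psi_1(0.98)\approx0.0115$ and $\psi_1(0.94)\approx0.0057$. By Theorem~\ref{thm:fast}, for small $\epsilon$ the outbreak $y_0=0.01$ dies out and the outbreak $y_0=0.05$ becomes endemic. This agrees with the outcomes reported there.

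\section{Conclusion}

The coupled SIRI model can be analyzed globally without separating timescales. Finite regret is enough for the epidemic state to converge, and in the bistable regime the outcome depends only on whether $s$ reaches $M$. We found the regions of attraction of the reduced system exactly, and those of the fast replicator model up to a null set. The two can differ on open sets, so the reduced system should be used with care when predicting eradication.

For fixed $\epsilon$, we have not found a formula for $\Sigma$. We also do not know the largest number of times that the outcome can change as the initial outbreak grows.

\appendix

\section{Proofs omitted from Section~\ref{sec:model}}\label{app:model}

The letter $C$ denotes constants independent of time. We use Barbalat's lemma: a uniformly continuous function on $[0,\infty)$ whose integral converges tends to zero. Let $\tau(t):=\int_0^ty\,du$. The function $y$ is Lipschitz, and
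\begin{equation}\label{eq:sbound}
s(t)\le s_0e^{-\alpha\beta\tau(t)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\dot y/y=\bh a_R(1-y)-\gamma+h$, where
\[
h=(ba_S-\bh a_R)s+(\hat b-\bh)a_Rr,\qquad |h|\le C(s+z_I).
\]

\noindent\textbf{Case 1: $\tau(\infty)<\infty$.} Barbalat's lemma gives $y\to0$, so $\Delta_S,\Delta_R\to\cp>0$. By \eqref{eq:regret} with $\zeta=1$, the functions $1-z_S$ and $1-z_R$ are integrable, and so is $z_I$. Thus $\dot y/y$ differs from $\beta s+\bh r-\gamma$ by an integrable function, and $t^{-1}\log y(t)\to\lambda(s_\infty)$. Since $y\le1$, we get $\lambda(s_\infty)\le0$.

\smallskip
\noindent\textbf{Case 2: $\tau(\infty)=\infty$ and $\gamma\ge\bh$.} By \eqref{eq:sbound}, $s_\infty=0$, and $\lambda(0)\le0$. We have $\dot y\le-\bh y^2+C(s+z_I)$. The function $Y(t):=y(t)+C\int_t^\infty z_I\,du$ satisfies $Y-y\to0$ and $\dot Y\le-\bh Y^2+o(1)$. Hence $Y\to0$ and $y\to0$.

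\smallskip
\noindent\textbf{Case 3: $\tau(\infty)=\infty$ and $\gamma<\bh$.} Again $s\to0$. Since $\dot y\le y[\max\{\bu,\bhu\}(1-y)-\gamma]$, we have $\sup_{t\ge1}y(t)<1$. By \eqref{eq:star}, $z^*=1$ if $y^*<y_R$, and $z^*=0$ if $y^*>y_R$. In every case,
\begin{equation}\label{eq:vi}
(z_R-z^*)(y_R-y^*)\le0 .
\end{equation}
Let $V(y):=-y^*\log y-(1-y^*)\log(1-y)\ge0$, so that $V'(y)=(y-y^*)/(y(1-y))$. Using the second equation in \eqref{eq:star},
\[
\dot V=-\frac{\gamma(y-y^*)^2}{(1-y)(1-y^*)}+\bh(1-\alpha)(z_R-z^*)(y-y^*)+\frac{(y-y^*)h}{1-y}.
\]
By \eqref{eq:vi}, the middle term is at most
\[
\bh(1-\alpha)(z^*-z_R)(y_R-y)\le L^{-1}(z^*-z_R)\Delta_R+Cz_I .
\]
We integrate over $[1,T]$ and use \eqref{eq:regret}, $Z<\infty$ and $V\ge0$ to obtain
\begin{equation}\label{eq:energy}
\gamma\int_1^T(y-y^*)^2\,dt\le C+C\int_1^Ts\,dt .
\end{equation}
The right side is $o(T)$, so the Cauchy--Schwarz inequality gives $\tau(T)/T\to y^*>0$. By \eqref{eq:sbound}, $s$ then decays exponentially. The right side of \eqref{eq:energy} is therefore bounded, and Barbalat's lemma gives $y\to y^*$.

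\smallskip
This proves the dichotomy and statement 1. In statement 2, $\lambda>0$ on $[0,1)$ and $s_\infty\le s_0<1$, so the trajectory cannot die out. In statement 3, a trajectory with $s>M$ at all times cannot become endemic. Conversely, a trajectory that dies out has $s_\infty\ge M$. Since $s$ decreases strictly while positive, $s(t)>M$ for all $t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rep}}

\begin{proof}
The variable $z_I$ decays exponentially. For $j=S,R$, the logit $u_j:=\log(z_j/(1-z_j))$ satisfies
\begin{equation}\label{eq:logit}
\epsilon\dot u_j=\Delta_j=\cp(1-y/y_j)+O(z_I).
\end{equation}
This gives statement 1, and the limit of $z_S$ when $y\to y^*\ne y_S$. In the endemic case, $\dot y$ is Lipschitz in time and $y$ converges, so $\dot y\to0$. Hence $\bh a_R(1-y^*)\to\gamma$, that is, $z_R\to z^*$.

It remains to show that $z_S$ converges when $y^*=y_S$. If $\beta=\bh$, then $\dot u_S-\dot u_R$ is integrable by \eqref{eq:logit}, so $z_S$ converges together with $z_R$. If $\beta\ne\bh$, then $y^*\ne y_R$, and \eqref{eq:logit} shows that $z_R\to z^*\in\{0,1\}$ exponentially. With $a^*:=\alpha+(1-\alpha)z^*$, we then have
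\[
\frac{d}{dt}(y-y^*)=-\bh a^*y\,(y-y^*)+O(e^{-\kappa t})\qquad\text{for some }\kappa>0 .
\]
Thus $y-y^*$ decays exponentially, and $u_S$ converges by \eqref{eq:logit}. The limit of a convergent trajectory is an equilibrium.

For statement 3, the Jacobian is block triangular in the order $z_I,\ s,\ (y,z_R),\ z_S$. The three scalar blocks are $-\delta/\epsilon$, $-\beta a_Sy^*$ and $-\cp|1-y^*/y_S|/\epsilon$, all negative. The remaining block is
\[
\begin{bmatrix}
-\bh a^*y^* & \bh(1-\alpha)y^*(1-y^*)\\
-z^*(1-z^*)\cp/(\epsilon y_R) & (1-2z^*)\cp(1-y^*/y_R)/\epsilon
\end{bmatrix}.
\]
Under the hypothesis, either $z^*\in(0,1)$ and $y^*=y_R$, or $z^*\in\{0,1\}$ and the last entry is negative. In both cases the trace is negative and the determinant is positive.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:basins}}\label{app:basins}

We first collect facts that hold along every trajectory, whatever its regret. Since $\lambda(s)\le0$ for $s\ge M$,
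\begin{equation}\label{eq:decay}
\beta s+\bh r-\gamma=\lambda(s)-\bh y\le-\bh y<0\qquad\text{whenever }s\ge M .
\end{equation}
In this region, therefore, $\gamma-\bh r>0$, and $y$ decreases strictly if $z_I=0$.

\begin{lemma}[Comparison Functions]\label{lem:H}
For $a\in\{\alpha,1\}$ and $s>0$,
\begin{equation}\label{eq:Hdot}
\dot H_a=\frac{y}{s^k}\Big[\Big(\frac{ba_S}{a\beta}-1\Big)(\gamma-a\bh r)+(\hat ba_R-a\bh)r\Big].
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item While $s\ge M$, we have $\dot H_1\le C_0z_I$ and $\dot H_\alpha\ge0$.
\item $H_a>0$ whenever $s=M$.
\item If $s\ge M$ for all $t$, then $y\to0$ and $H_a\to-\psi_a(s_\infty)s_\infty^{-k}$. This limit is zero if $s_\infty=M$, and negative otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:psia} gives $s\psi_a'=k(\psi_a+s-1)+\gamma/(a\beta)-s$. Hence
\[
s^k\dot H_a=\dot y+ba_Sy\big[s\psi_a'+k(y-\psi_a)\big]
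=y\Big[\hat ba_Rr-\gamma+\frac{ba_S}{a\beta}(\gamma-a\bh r)\Big],
\]
which is \eqref{eq:Hdot}. Statement 1 follows from $\alpha\le a_j\le1$ and $0<\gamma-a\bh r\le\gamma$. Statement 2 holds because $y>0=\psi_a(M)$. In statement 3, \eqref{eq:sbound} gives $\tau(\infty)<\infty$, so $y\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounds}}

\begin{proof}
In statement 1, $H_1(0)\le y_0-\psi_1(s_0)\le-C_0Z$, since $s_0^{-k}\ge1$. By Lemma~\ref{lem:H}, $H_1\le0$ as long as $s\ge M$. So $s$ never reaches $M$, and the trajectory dies out. Under strict inequality the limit of $H_1$ is negative, which gives $s_\infty>M$.

In statement 2, $H_\alpha(0)>0$. If $s>M$ for all $t$, then $H_\alpha$ is nondecreasing and has a nonpositive limit, which is impossible. Theorem~\ref{thm:main} now applies.

For statement 3, first take the constant solution $z\equiv(1,0,1)$ of the replicator equations. Then $H_1$ is a positive constant, so Lemma~\ref{lem:H} gives $s(T)<M$ for some $T$. By continuous dependence, this persists when $z_S(0)$ and $z_R(0)$ are close to $1$, and these trajectories become endemic.

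Next take $z\equiv(0,0,0)$. Then $H_\alpha$ is a negative constant, so $s$ never reaches $M$, $y\to0$ and $s_\infty>M$. For large $T$, we have $s(T)>M$ and $y(T)<\psi_1(s(T))$. These inequalities persist when $z_S(0)$ and $z_R(0)$ are close to $0$. Statement 1, applied from time $T$, shows that these trajectories die out.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:surface}}

\begin{proof}
A state lies in $\X_{\rm end}$ exactly when $s(T)<M$ for some $T$. By Proposition~\ref{prop:bounds} and Lemma~\ref{lem:regret}, it lies in $\X_{\rm free}$ exactly when, for some $T$,
\[
s(T)>M\quad\text{and}\quad y(T)<\psi_1(s(T))+C_0(\epsilon/\delta)\log(1-z_I(T)).
\]
Both conditions are open, and both are met at some interior points of $\X$. The interior is convex, so it also meets $\Sigma$. We now construct a local defining function for $\Sigma$.

\smallskip
\noindent\textbf{Step 1: Local estimates.} Use the coordinates $p=(s,y,v)$ with $v=(1-z_S,z_I,1-z_R)$. Let $\phi_t$ be the flow, and let $P=(M,0,0)$. The equations for $v$ have the form $\dot v_i=A_i(p)v_i$, with $A_i$ smooth and $A_i(P)<0$. Choose $\kappa>0$ such that $A_i(P)<-4\kappa$ for all $i$.

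The Jacobian at $P$ is the direct sum of a nilpotent $2\times2$ block and $\mathrm{diag}(A_i(P))$, so its exponential grows at most linearly. Fix a small ball $U$ around $P$ on which $A_i\le-4\kappa$ and $|\dot y|\le\kappa|y|$. If $U$ is small enough, Gronwall's inequality gives the first of the following bounds along every orbit segment in $U$:
\begin{equation}\label{eq:var}
\|D\phi_t\|\le Ce^{\kappa t},\qquad |v(t)|\le|v(0)|e^{-4\kappa t},\qquad \|Dv(t)\|\le Ce^{-3\kappa t}.
\end{equation}
Here $D$ is the derivative with respect to the initial state. The other two bounds follow from $v_i(t)=v_i(0)\exp\int_0^tA_i(\phi_u(p))\,du$.

By \eqref{eq:Hdot}, $\dot H_1=yq(p)$, where $q$ is smooth near $P$ and vanishes when $v=0$. Thus $|q|\le C|v|$ and $\|D(q\circ\phi_t)\|\le Ce^{-3\kappa t}$ along such segments.

For small $\rho>0$, let $W:=\{M<s<M+\rho,\ 0<y<\rho,\ 0<v_i<\rho\}$. All constants $C$ below are independent of $\rho$. In $U$, we have $|\dot y|\le C|\dot s|$ and $|v|$ decreases. Hence an orbit starting in $W$ satisfies $y\le C\rho$ and stays in $U$ for as long as $s\ge M-2\rho$.

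\smallskip
\noindent\textbf{Step 2: A defining function.} Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[M,\infty)$ and to $0$ on $(-\infty,M-\rho]$, with $|\chi'|\le2/\rho$. On $W$, define
\[
\Phi(p):=H_1(p)+\int_0^\infty\chi(s(t))\,y(t)\,q(\phi_t(p))\,dt .
\]
By Step 1, the integrand and its gradient are bounded by $C\rho e^{-3\kappa t}$. So $\Phi$ is $C^1$, and $\partial_y\Phi\ge s^{-k}-C\rho>0$ for small $\rho$.

If the orbit of $p$ dies out, then $\chi=1$ along it and $\Phi(p)=\lim_{t\to\infty}H_1$. By Lemma~\ref{lem:H}, $\Phi<0$ on $W\cap\X_{\rm free}$ and $\Phi=0$ on $W\cap\Sigma$. Otherwise $s(\theta)=M$ at some time $\theta$. For $t\ge\theta$, we have $y(t)\le y(\theta)e^{\kappa(t-\theta)}$ as long as $\chi\ne0$. Therefore
\[
\Phi(p)=\frac{y(\theta)}{M^k}+\int_\theta^\infty\chi\,y\,q\,dt\ge y(\theta)\big(M^{-k}-C\rho\big)>0 .
\]

\smallskip
\noindent\textbf{Step 3: Transport by the flow.} Let $p\in\Sigma$ be an interior point of $\X$. Its orbit converges to $P$ with $s>M$, $y>0$ and $v_i>0$, so $\phi_T(p)\in W$ for some $T$. Near $p$, the function $\Phi\circ\phi_T$ is $C^1$ with nonzero gradient. It is negative on $\X_{\rm free}$, zero on $\Sigma$ and positive on $\X_{\rm end}$. The implicit function theorem completes the proof.
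\end{proof}

\subsection{Proof of Theorem~\ref{thm:br}}

\begin{proof}
When $z_I=0$, an orbit with $s\ge M$ is the graph of a solution of
\begin{equation}\label{eq:F}
\frac{dy}{ds}=F(s,y;a_S,a_R):=\frac{\gamma-a_R\bh(1-s-y)}{a_S\beta s}-1 .
\end{equation}
We have $F>0$ for $s\in[M,1]$ and $y>0$. This follows from \eqref{eq:decay} if $s+y\le1$, and from $\gamma>\beta$ otherwise.

Under best response, $(a_S\beta,a_R\bh)$ equals $(\mu_i,\hat\mu_i)$ in the $i$th of the strips $y<y_R$, $y_R<y<y_S$ and $y>y_S$. In each strip, \eqref{eq:F} is linear in $y$, and its solution through $(\sigma_i,\eta_i)$ is \eqref{eq:psi}. Since $F>0$, solutions cross the lines between the strips transversally. They are therefore unique in both directions, and distinct graphs do not meet. One of these graphs is that of $\psi$.

Let $s_0>M$. If $y_0\le\psi(s_0)$, the orbit stays on or below the graph of $\psi$. It cannot reach $s=M$, since $y>0=\psi(M)$, so it dies out. If $y_0>\psi(s_0)$, the orbit stays above the graph while $s\ge M$. Were it to die out, it would eventually satisfy $y_R>y>\psi(s)=\psi_1(s)$. Then $H_1$ would be a positive constant, contradicting Lemma~\ref{lem:H}. Theorem~\ref{thm:main} gives the conclusion, and it also covers $s_0\le M$.
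\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

\begin{proof}
\noindent\textbf{Statement 1.} Let $\epsilon_n\to0$, and denote the corresponding replicator trajectories by a superscript $n$. It suffices to show that some subsequence has the asserted outcome.

The functions $(s^n,y^n)$ are uniformly Lipschitz, and $\int_0^\infty z_I^n\,dt=O(\epsilon_n)$. Along a subsequence, $(s^n,y^n)$ converges locally uniformly, and $a_S^n$ and $a_R^n$ converge weak-$*$ in $L^\infty$. The limit solves \eqref{eq:epi} with $z_I=0$ and measurable $a_S,a_R\in[\alpha,1]$. By \eqref{eq:logit},
\[
\epsilon_nu_j^n(t)\to\cp\,t\,\big(1-\bar y(t)/y_j\big)\qquad(j=S,R).
\]
Thus $z_j^n(t)\to0$ where $\bar y(t)>y_j$, and $z_j^n(t)\to1$ where $\bar y(t)<y_j$. As long as $s>M$, the function $\bar y$ decreases strictly, so it equals $y_j$ at most once. Hence the limit coincides with the averaging trajectory on $[0,\theta)$.

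Suppose $J>0$. Then $\theta<\infty$, for otherwise $H_1=J$ on $[t_R,\infty)$, contradicting Lemma~\ref{lem:H}. The limit has $s(\theta+1)<M$. So $s^n(\theta+1)<M$ for large $n$, and these trajectories become endemic.

Suppose $J<0$. Then $s(t_R)>M$ and $y(t_R)<\psi_1(s(t_R))$. Since $\int_0^\infty z_I^n\,dt\to0$, statement 1 of Proposition~\ref{prop:bounds} applies from time $t_R$ for large $n$. These trajectories die out.

\smallskip
\noindent\textbf{Statement 2.} Each phase of the averaging trajectory solves a polynomial differential equation. It ends when one of the strictly decreasing functions $\bar y$ and $s$ reaches a prescribed level. Such passage times depend continuously on $(s_0,y_0)$. Hence $t_R$, $s(t_R)$ and $J$ are continuous.

Let $G$ be a nonempty intersection of the interior of $\T$ with one of the three open strips above. Then $G$ is convex. Let $O:=\{(s_0,y_0)\in G:s(t_R)>M\}$. This set is open, and $J>0$ on $G\setminus O$. On $O$, each $t_j$ is either identically zero or a simple zero of $\tau(t)-y_jt$, because $y(t_j)<\bar y(t_j)=y_j$ when $t_j>0$. So $J$ is real analytic on $O$.

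If the zero set of $J$ in $G$ had positive measure, $J$ would vanish on a whole component $O'$ of $O$. Every limit point of $O'$ in $G$ has $J=0$, so it lies in $O$ and hence in $O'$. Thus $O'=G$. But as $s_0\downarrow M$ with $y_0$ fixed, $\theta\to0$ and $J\to y_0M^{-k}>0$. This is a contradiction. The three strips cover $\T$ up to a null set.

\smallskip
\noindent\textbf{Statement 3.} If $y_0\le y_R$, then $t_R=0$ and $J=H_1(s_0,y_0)$. The functions $\psi$ and $\psi_1$ agree until they reach $y_R$, and both exceed $y_R$ afterwards. This gives the first claim.

Now let $y_R<y_0\le\psi(s_0)$. Parametrize the averaging and best response orbits by $y\in[y_R,y_0]$, as $s^{\rm av}(y)$ and $s^{\rm br}(y)$. Both satisfy $ds/dy=1/F$. Since $\bar y>y$ for $t>0$, the values of $a_S$ and $a_R$ at each level $y$ are no larger on the first orbit than on the second. The function $1/F$ is Lipschitz in $s$ on this range, and it is nondecreasing in $a_S$ and $a_R$ when $r\ge0$. Scalar comparison, in the direction of decreasing $y$, gives $s^{\rm av}\ge s^{\rm br}>M$.

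In particular, $s^{\rm av}(y_R)\ge s^{\rm br}(y_R)\ge\sigma_1$. So $H_1\le0$ when the averaging trajectory reaches $y=y_R$. At that time $\bar y>y_R$ and $r>0$, so $a_R=\alpha$ for a further interval of positive length. By \eqref{eq:Hdot}, $H_1$ decreases strictly until $t_R$. Hence $J<0$.

\smallskip
\noindent\textbf{Statement 4.} If $y_R<y_c$, then $(\sigma_1,y_R)$ lies in the interior of $\T$. So does a nearby point of the graph of $\psi$ with $y>y_R$. At that point $J<0$ by statement 3. By continuity, $J<0$ on an open set just above the graph, where Theorem~\ref{thm:br} gives the endemic outcome.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reentry}}

\begin{proof}
Statement 4 follows from Theorem~\ref{thm:main}, so assume $y_0<1-M$. If $y_0\le y_R$, then $J=H_1(1-y_0,y_0)$, which has the sign of $y_0-y_c$. Theorem~\ref{thm:fast} gives statements 1 and 2.

For statement 3, note that $y_0>y_S$, so $t_S>0$. On $(0,t_S)$, the averaging trajectory has $a_S=a_R=\alpha$. By \eqref{eq:decay}, on $[0,t_S]$,
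\[
y_0e^{-\gamma t}\le y(t)\le y_0e^{-(1-\alpha)\gamma t}.
\]
Since $\beta<\gamma$, it follows that on the same interval,
\[
1-s(t)\le y_0+\alpha\beta\tau(t)\le\frac{y_0}{1-\alpha}<1-M .
\]
Thus $t_S<\theta$ and $\bar y(t_S)=y_S$. On the other hand, $\bar y(t_S)\ge y_0(1-e^{-\gamma t_S})/(\gamma t_S)$, and this lower bound is decreasing in $t_S$. The first inequality in \eqref{eq:test} therefore forces $t_S>T$. The second then gives $y(T)<\psi_1(s(T))$, that is, $H_1<0$ at time $T$. By Lemma~\ref{lem:H}, $H_1$ is nonincreasing up to $t_R$. So $J<0$, and Theorem~\ref{thm:fast} applies.

For the last assertion, let $m:=1-M=(\gamma-\beta)/(\bh-\beta)$, which tends to $0$ as $\gamma\downarrow\beta$. We have $\psi_1(M)=\psi_1'(M)=0$, and $\psi_1''\to k-1$ uniformly on $[M,1]$. Hence $y_c\le\psi_1(1)=O(m^2)$ and $y_S\le2ky_c=O(m^2)$, while $\psi_1(M+m/2)\sim(k-1)m^2/8$.

Take $y_0=(1-\alpha)m/2$ and $T=m^{-1/2}$. In the first inequality of \eqref{eq:test}, the left side is of order $m$ and the right side is $O(m^{3/2})$. In the second, the left side is smaller than every power of $m$, and the right side is $\psi_1(M+m/2)$. Both inequalities hold for small $m$, and $y_0/y_c\to\infty$.
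\end{proof}

\end{document}
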